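# EXACT RATES FOR DENSITY ESTIMATION USING DELTA SEQUENCES OF HIGHER DEGREE

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $[0,1]^d$. An estimator has degree $k$ if it is a sum of terms each involving at most $k$ observations. Degree one gives the delta sequence (linear) estimators, and degree $n$ gives all estimators. For bounded densities in a Sobolev or Besov ball of smoothness $s$ and index $p$, and for $L^r$ loss with $1\le p<r<\infty$, the minimax risk of degree $k$ is found up to constants for all $n$ and $k$. The one exception is the line $r=p(2s/d+1)$, where the bounds may differ by a factor $\log n$. Estimators of degree $n^{o(1)}$ cannot improve the exponent of linear ones. If $r<p(2s/d+1)$, the unrestricted rate is attainable if and only if $k$ is at least of order $n^{\min(s,d/p)/(2s+d)}$. Finally, the degree needed to adapt at a point to two classes of continuous densities is determined.

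*Key words and phrases.* Density estimation, delta sequences, $U$-statistics, polynomial estimators, subsampling, minimax rates.

**1. Introduction.** Walter and Blum (1979) treated kernel, histogram and orthogonal series estimators together by writing each as $n^{-1}\sum\delta(x,X_i)$. They showed that suitable estimators of this form attain, on the Sobolev space $W_p^s$, the pointwise mean square rate which Wahba (1975) had proved optimal. Their work suggests that little is lost by using no other estimators.

Two later discoveries showed what is lost. When the error is measured in $L^r$ with $r>p$, every linear estimator misses the minimax rate by a power of $n$. This was found by Nemirovskii (1985) for regression and by Donoho, Johnstone, Kerkyacharian and Picard (1996) for densities; see also Uppal, Singh and Póczos (2019). Moreover, the nonlinear rule of Lepski (1990) is nearly optimal at a point for several orders of smoothness at once, which no linear estimator can be.

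In this paper we ask how far from linear an estimator has to be in order to do these things. We let $\delta$ depend on $k$ observations instead of one. The resulting class contains the polynomial functions of linear estimators, and all averages of estimators computed on subsamples of size $k$. We find its minimax rate for every $k$. For example, if $d=1$, $1\le p<2$ and $s\ge1/p$, the best mean integrated square error is of exact order

$$
n^{-2\beta/(2\beta+1)}\,k^{-(2-p)/(2\beta+1)}+n^{-2s/(2s+1)},\qquad \beta=s-\tfrac1p+\tfrac12 .
$$

For densities of bounded variation this is $(nk)^{-1/2}+n^{-2/3}$. Thus a correction of fixed order to a linear method never changes its best possible rate, and subsamples of size $n^{1/3}$ are necessary and sufficient for the rate $n^{-2/3}$.

The cases $k=1$ and $k=n$ are in Donoho et al. (1996) for $d=1$ and $s>1/p$. For unrestricted rates in several dimensions see Goldenshluger and Lepski (2014). We know of no earlier determination of the rate for intermediate $k$. The closest work is that of Koehler and Risteski (2018), who showed in a sparse regression model with a Gaussian prior that polynomials of degree below about $\log n/\log\log n$ are ineffective. Schramm and Wein (2022) bounded the Bayes risk of low degree polynomials in planted models. Cai and Low (2005) showed that quadratic estimators of a quadratic functional can be suboptimal, and Banerjee, Durot and Sen (2019) showed that averaging over subsamples can spoil uniform risk.

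The mechanism is simple. A polynomial of degree $k$ that stays near the identity on $[-H,H]$ cannot switch from slope zero to slope one on a scale finer than $H/k$. So it can threshold a coefficient of size at most $H$ only at levels above $H/k$. In Section 3 we build such polynomials for noisy data with no logarithmic loss. In Section 4 we show that no estimator of degree $k$ does better, although it may use all the coefficients to estimate each one. Section 5 treats estimation at a point.

**2. Estimators of degree $k$.** Let $J=[0,1]^d$, $n\ge3$ and $1\le k\le n$.

DEFINITION 1. An estimator of $f$ has *degree $k$* if it can be written

$$
\hat f(x)=\sum_{S}\delta_S\big(x,(X_i)_{i\in S}\big), \tag{1}
$$

where $S$ runs over the subsets of $\{1,\dots,n\}$ with at most $k$ elements and each $\delta_S$ is Lebesgue integrable. For estimators of a real number the argument $x$ is omitted.

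The functions $\delta_S$ may depend on $n$ and need not be nonnegative. Averaging (1) over permutations of the sample does not increase a convex risk, and it turns (1) into a $U$-statistic of order $k$.

EXAMPLES.

(i) *Delta sequence estimators.* For $k=1$ the symmetric form of (1) is $n^{-1}\sum\delta(x,X_i)$.

(ii) *Polynomial corrections.* A polynomial of degree $k$ in any number of bounded linear estimators has degree $k$.

(iii) *Subsample averages.* Apply any method with integrable output to subsamples of size $k$, disjoint or not, and average the results. This includes divide and conquer, and bagging with resamples of size $k$. If the subsamples are drawn at random independently of the data, averaging over that draw can only lower the risk.

(iv) *Arbitrary estimators.* Every integrable estimator has degree $n$.

Our lower bounds use only the following consequence of (1).

(P) If the bounded densities $f_\theta$ depend affinely on $\theta\in\mathbb R^N$ and $g$ is bounded, then $E_\theta\int\hat fg$ is a polynomial in $\theta$ of degree at most $k$. The same holds for the mean of a real-valued estimator of degree $k$.

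**3. Rates for the global error.** Let $s>0$, $1\le p<\infty$, $L>0$ and $B>1$. Write $\omega(f,t)_p$ for the $L^p(J)$ modulus of smoothness of order $\lfloor s\rfloor+1$.

DEFINITION 2. The class $\mathcal F(s,p)$ consists of the densities on $J$ with $\|f\|_\infty\le B$ and $[f]\le L$. Here $[f]$ is any one of the following seminorms:

(a) the Besov seminorm $\|t^{-s}\omega(f,t)_p\|_{L^q((0,1),dt/t)}$, where $1\le q\le\infty$;

(b) for integer $s$, the sum of the $L^p$ norms of the derivatives of order $s$;

(c) for $s=p=1$, the total variation.

The letters $c$ and $C$ denote positive constants which may depend on the class, the dimension and the loss, but never on $n$ or $k$. In each of the three cases $\omega(f,t)_p\le Ct^s$ on $\mathcal F(s,p)$.

For $p<r<\infty$ let

$$
R(n,k)=\inf_{\hat f\text{ of degree }k}\ \sup_{f\in\mathcal F(s,p)}\big(E\|\hat f-f\|_r^r\big)^{1/r}.
$$

We put

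$$
\alpha=\frac sd,\qquad a=\Big(\alpha-\frac1p\Big)_+,\qquad \gamma=1-\frac pr,\qquad \beta=\frac{\alpha p}{r}+a\gamma ,
$$

so that $a<\beta<\alpha$, and

$$
\Phi(n,k)=\big(n^{\beta}k^{\gamma}\big)^{-1/(2\beta+1)},\qquad 
\Psi(n)=n^{-\alpha/(2\alpha+1)}+\Big(\frac{\log n}{n}\Big)^{\beta/(2a+1)} .
$$

THEOREM 1. *Let $s>0$, $1\le p<r<\infty$ and $r\ne p(2\alpha+1)$. Then for all $n\ge3$ and $1\le k\le n$,*

$$
c\,\{\Phi(n,k)+\Psi(n)\}\le R(n,k)\le C\,\{\Phi(n,k)+\Psi(n)\}. \tag{2}
$$

*If $r=p(2\alpha+1)$, the lower bound still holds, and the upper bound holds with $\Psi(n)\log n$ in place of $\Psi(n)$.*

COROLLARY 1. *If $k_n=n^{o(1)}$, then $R(n,k_n)=R(n,1)\,n^{-o(1)}$. If $r\neq p(2\alpha+1)$, then $R(n,k_n)=O(R(n,n))$ if and only if $\liminf k_n/k_n^*>0$, where*

$$
k_n^*=\begin{cases} n^{\min(s,\,d/p)/(2s+d)}, & r<p(2\alpha+1),\\[3pt]
\big\{n^{2(\beta-a)}(\log n)^{-(2\beta+1)}\big\}^{\beta/(\gamma(2a+1))}, & r>p(2\alpha+1).\end{cases}
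$$

It is convenient to express the rates through three numbers of cells,

$$
N_1=(nk^{-2\gamma})^{1/(2\beta+1)},\qquad N_2=n^{1/(2\alpha+1)},\qquad N_3=(n/\log n)^{1/(2a+1)} .
$$

Each is at most $n$, and

$$
\Phi=(N_1/n)^{1/2}=N_1^{-\beta}k^{-\gamma},\qquad (N_2/n)^{1/2}=N_2^{-\alpha},\qquad \Psi=N_2^{-\alpha}+N_3^{-\beta}.
$$

Since $\alpha-\beta=\gamma(\alpha-a)$, we have

$$
N_1\ge N_2\iff k\le N_2^{\alpha-a}. \tag{3}
$$

The number $\zeta=\gamma/2-\alpha p/r$ has the sign of $r-p(2\alpha+1)$, and

$$
\frac{\alpha}{2\alpha+1}=\frac\gamma2-\frac{\zeta}{2\alpha+1},\qquad \frac{\beta}{2a+1}=\frac\gamma2-\frac{\zeta}{2a+1}.
$$

Hence the first term of $\Psi$ dominates when $\zeta<0$, and the second when $\zeta\ge0$. By (3), $\Phi(n,n)\le\Psi(n)$. Since $a<\beta<\alpha$, the ratio $\Phi(n,1)/\Psi(n)$ exceeds a positive power of $n$ for large $n$. This gives the first assertion of the corollary, and solving $\Phi=\Psi$ for $k$ gives the second.

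The rest of this section proves the upper bound in (2). For a random variable $Z$ we write $|Z|_v=(E|Z|^v)^{1/v}$. We use Rosenthal's inequality, which says that for centered i.i.d. variables and $v\ge2$,

$$
|Z_1+\dots+Z_n|_v\le C_v\big(n^{1/2}|Z_1|_2+n^{1/v}|Z_1|_v\big).
$$

We also use Bernstein's inequality: if $P$ has degree at most $m$ and $|P|\le1$ on $[-h,h]$, then $|P'(t)|\le m(h^2-t^2)^{-1/2}$ for $|t|<h$.

LEMMA 1. *Let $v\ge2$, and let $Z_1,\dots,Z_b$ be independent and centered with $|Z_i|_v\le\tau$. Then for any real coefficients $c_S$,*

$$
\Big|\sum_Sc_S\prod_{i\in S}Z_i\Big|_v^2\le\sum_Sc_S^2\{(v-1)\tau^2\}^{|S|}.
$$

To see this, write the polynomial as $F_0+Z_bF_1$, where $F_0$ and $F_1$ do not involve $Z_b$. If $E(Z\mid Y)=0$, then $|Y+Z|_v^2\le|Y|_v^2+(v-1)|Z|_v^2$ (Rio [16], Proposition 2.1). Thus $|F_0+Z_bF_1|_v^2\le|F_0|_v^2+(v-1)\tau^2|F_1|_v^2$, and induction on $b$ completes the proof.

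The next result supplies a polynomial substitute for thresholding. Unbiased estimation of an approximating polynomial goes back to Lepski, Nemirovski and Spokoiny [14]. Majority polynomials were used to control noisy inputs by Buhrman et al. [4].

PROPOSITION 1. *Let $v\ge2$ and $0<H\le\tau$, and let $b,k,D$ be positive integers. Put*

$$
\sigma=\tau b^{-1/2},\qquad w=\sigma\sqrt D+DH/k .
$$

*There is a polynomial $T$ in $b$ variables, of degree at most $k$, with the following property. Whenever $Y_1,\dots,Y_b$ are i.i.d. with mean $\theta\in[-H,H]$ and $|Y_1-\theta|_v\le\tau$,*

$$
|T(Y_1,\dots,Y_b)-\theta|_v\le C\min(|\theta|,w)+C\sigma2^{-D}, \tag{4}
$$

*where $C$ depends only on $v$.*

Let $c_1\le1/16$ be a constant depending only on $v$, to be fixed below. If $c_1H/w<3$, then $T=0$ satisfies (4). Otherwise let $m\ge3$ be the largest odd integer not exceeding $c_1H/w$, and put $h=H/m$. Then

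$$
w\le h\le 2w/c_1,\qquad Dm\le c_1k,\qquad m\le c_1H/(\sigma\sqrt D)\le c_1(b/D)^{1/2}. \tag{5}
$$

In particular $(b/D)^{1/2}\ge48$, so that $b'=\lfloor b/(4D)\rfloor$ satisfies $b'\ge b/(8D)\ge2m$.

We first construct a polynomial which detects small values of $\theta$. As $m$ is odd, $S(x)=\sin(m\arcsin x)/(mx)$ is a polynomial of degree $m-1$. It satisfies $S(0)=1$ and $|S(x)|\le\min(1,1/(m|x|))$ on $[-1,1]$. Let $u(t)=S(t/(2H))^2$. On $[-2H,2H]$ we have

$$
0\le u(t)\le1,\qquad |t|\,u(t)\le2h. \tag{6}
$$

Suppose $P$ has degree at most $2m$ and $|P|\le1$ on $[-2H,2H]$. Apply Bernstein's inequality $l$ times, on the intervals of half-lengths $H(2-i/l)$, $0\le i<l$. This gives $|P^{(l)}|\le(2\sqrt l/h)^l$ on $[-H,H]$. We apply this bound to $u$ and to $tu(t)/(2h)$, and use $tu^{(l)}=(tu)^{(l)}-lu^{(l-1)}$. For $|\theta|\le H$ and $l\ge1$ we obtain

$$
|u'(\theta)|\le\frac2h,\qquad |u^{(l)}(\theta)|\le\frac{(C\sqrt l/h)^l}{1+|\theta|/h}. \tag{7}
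$$

Next we estimate $u(\theta)$ from a block of $b'$ of the variables. Let $U$ be the symmetric polynomial in $b'$ variables, affine in each, which equals $u(t)$ when all its arguments equal $t$. It is obtained by replacing $t^l$ with $e_l/\binom{b'}{l}$, where $e_l$ is the $l$th elementary symmetric function. Such a polynomial is unique, so

$$
U(Y_1,\dots,Y_{b'})=\sum_{l\ge0}\frac{u^{(l)}(\theta)}{l!}\binom{b'}{l}^{-1}e_l(Y_1-\theta,\dots,Y_{b'}-\theta).
$$

Thus $EU=u(\theta)$. Since $(l!)^{-2}\binom{b'}{l}^{-1}\le(e^2/(lb'))^l$, Lemma 1 and (7) give

$$
|U-u(\theta)|_v^2\le(1+|\theta|/h)^{-2}\sum_{l\ge1}\Big(\frac{C\tau^2}{h^2b'}\Big)^l .
$$

By (5), $\tau^2/(h^2b')\le8D\sigma^2m^2/H^2\le8c_1^2$. We may therefore fix $c_1$ so that

$$
|U-u(\theta)|_v\le\frac{\varepsilon}{1+|\theta|/h},\qquad\text{where }\varepsilon\le\frac1{32}\text{ and }(v-1)\varepsilon^2\le\frac1{34}. \tag{8}
$$

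Now compute $U_1,\dots,U_{2D-1}$ from disjoint blocks of size $b'$. At least $b/2$ variables remain; let $\bar Y$ be their mean. Define

$$
M=\sum_{|A|\ge D}\ \prod_{i\in A}(1-U_i)\prod_{i\notin A}U_i,\qquad T=\bar YM,
$$

where $A$ runs over subsets of $\{1,\dots,2D-1\}$. The degree of $T$ is at most $4Dm\le k$. The sum has $4^{D-1}$ terms, and $1-M$ is the same sum with $U_i$ and $1-U_i$ interchanged. By independence and the triangle inequality, for $0\le x\le1$,

$$
|1-U|_v\le x\ \Rightarrow\ |M|_v\le(8x)^D,\qquad |U|_v\le x\ \Rightarrow\ |1-M|_v\le(8x)^D. \tag{9}
$$

We claim that $|M|_v\le2$ for every $\theta\in[-H,H]$. Write $u=u(\theta)$. If $u\ge31/32$ or $u\le1/32$, this follows from (8) and (9) with $x=1/16$. In the remaining case $u(1-u)\ge1/34$. Expand $M=\sum c_S\prod_{i\in S}(U_i-u)$. If the $U_i$ were replaced by independent Bernoulli variables with mean $u$, then $M$ would take only the values 0 and 1. Hence $\sum c_S^2\{u(1-u)\}^{|S|}\le1$. Lemma 1 and (8) now give $|M|_v\le1$, which proves the claim.

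Finally, write

$$
T-\theta=(\bar Y-\theta)M-\theta(1-M).
$$

If $|\theta|\ge48h$, then (6) and (8) give $|U|_v\le3h/|\theta|$, and (9) gives $|1-M|_v\le24h/|\theta|$. For other $\theta$ we have $|1-M|_v\le3$. So the second term has norm at most $C\min(|\theta|,w)$.

The first term has norm at most $C\sigma|M|_v$, by independence and Lemma 1. If $|\theta|\le h/64$, then $u(\theta)\ge31/32$ by (7), and $|M|_v\le2^{-D}$ by (9). If $|\theta|>h/64$, then $\sigma\le w\le h$ shows that $\sigma\le64\min(|\theta|,w)$. This proves Proposition 1.

To construct the density estimator, let $P_j$ be the orthogonal projection onto the functions which are polynomials of degree at most $\lfloor s\rfloor$ in each variable on every dyadic cube of side $2^{-j}$. Any larger fixed degree would also serve. Whitney's inequality gives $\|f-P_jf\|_p\le C\omega(f,2^{-j})_p$ (see [8]). Also $P_jf\to f$ in $L^r$ for bounded $f$.

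At level $j$ we write $N=2^{jd}$. The range of $P_{j+1}-P_j$ has an orthogonal basis $\{\psi_i:i\in I_j\}$, obtained by rescaling a fixed finite set of functions to each of the $N$ cubes (see [1]). We include a basis for the range of $P_0$ in level 0, and normalize so that $\int\psi_i^2=1/N$. Then $|\psi_i|\le C$. By equivalence of norms in finite dimensions, $\|\sum_{I_j} x_i\psi_i\|_y^y$ is of the same order as $N^{-1}\sum|x_i|^y$, for $y=p$ and for $y=r$. Hence the coefficients $\theta_i=N\int f\psi_i$ of any $f\in\mathcal F(s,p)$ satisfy

$$
N^{-1}\sum_{i\in I_j}|\theta_i|^p\le CN^{-\alpha p},\qquad |\theta_i|\le C\min(1,N^{1/p-\alpha})=CN^{-a}. \tag{10}
$$

Let $v=\max(r,2)$. If $N\le n$, form $b=\lfloor n/N\rfloor$ disjoint batches of $N$ observations. For $i\in I_j$, let $Y_1,\dots,Y_b$ be the sums of $\psi_i(X)$ over these batches. They are i.i.d. with mean $\theta_i$. Rosenthal's inequality and $f\le B$ give $|Y_1-\theta_i|_v\le\tau$ for a constant $\tau$, which we take larger than the last constant in (10).

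Fix a level $j_0$ with $N_0=2^{j_0d}\le n$. For $j\le j_0$, estimate $\theta_i$ by the mean $T_i$ of the $Y$'s, so that $|T_i-\theta_i|_v\le C(N/n)^{1/2}$. For $j>j_0$ and $N\le n$, let $T_i$ be the polynomial of Proposition 1 with $H=CN^{-a}$ and

$$
D=D_j=d(j-j_0).
$$

This gives thresholds which grow with $j-j_0$, as in Delyon and Juditsky [6]. For $N>n$ put $T_i=0$. The $Y$'s are linear in the empirical measure, so $\hat f=\sum T_i\psi_i$ has degree $k$.

For every $j>j_0$ and $i\in I_j$ we have

$$
|T_i-\theta_i|_v\le C\min(|\theta_i|,w_j)+C(N/n)^{1/2}2^{-D_j},\qquad w_j=\Big(\frac{ND_j}{n}\Big)^{1/2}+\frac{D_jN^{-a}}{k}. \tag{11}
$$

For $N\le n$ this is (4). For $N>n$ it holds because $w_j\ge1$. The last term in the inequality equals $C(N_0/n)^{1/2}2^{-D_j/2}$, so its sum over $j$ is at most $C(N_0/n)^{1/2}$.

By (10), $\min(|\theta_i|,w_j)^r\le C|\theta_i|^p\min(w_j,N^{-a})^{r-p}$. We sum over $I_j$ using (10), and then over $j$ using Minkowski's inequality. This gives

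$$
\big(E\|\hat f-f\|_r^r\big)^{1/r}\le C\Big(\frac{N_0}{n}\Big)^{1/2}+C\sum_{j>j_0}N^{-\beta}\Big(\frac{D_j}{k}\Big)^{\gamma}+C\Lambda, \tag{12}
$$

where

$$
\Lambda=\sum_{j>j_0}\min\big\{N^{\zeta}(D_j/n)^{\gamma/2},\,N^{-\beta}\big\}.
$$

Choose $j_0$ as large as possible subject to $N_0\le\max(N_1,N_2)$. The first term in (12) is then at most $C(\Phi+\Psi)$. The second is at most $CN_0^{-\beta}k^{-\gamma}\le C\Phi$.

If $\zeta<0$, then $\Lambda\le CN_2^{\zeta}n^{-\gamma/2}=CN_2^{-\alpha}$. If $\zeta\ge0$, we split the sum at $N=N_3$. The part with $N>N_3$ is at most $CN_3^{-\beta}$. In the other part $D_j\le C\log n$, and $N_3^\zeta(n^{-1}\log n)^{\gamma/2}=N_3^{-\beta}$. That part is therefore at most $CN_3^{-\beta}$ if $\zeta>0$, and at most $CN_3^{-\beta}\log n$ if $\zeta=0$. This proves the upper bounds of Theorem 1.

REMARK (i). When $r<p(2\alpha+1)$, the critical degree $k_n^*$ does not depend on $r$. It is the ratio of the largest possible coefficient, $N_2^{-a}$, to the noise level, $N_2^{-\alpha}$, at the usual optimal resolution.

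REMARK (ii). After symmetrization, $\hat f$ is the average of one statistic over all subsamples of size $k$. Thus $k_n^*$ is the order of the smallest subsample size for which a subsample average can be rate optimal. The statistic being averaged is designed for that purpose. It depends on $n$ and on the class, and it need not be a good estimator by itself.

**4. Exactness of the rates.** Divide $J$ into $N$ equal cubes, where $N^{1/d}$ is an integer. Fix a nonzero $C^\infty$ function $\varphi$ with compact support in $(0,1)^d$, with $\int\varphi=0$ and $|\varphi|\le1$. Let $\varphi_i$ be the copy of $c_0\varphi$ rescaled to the $i$th cube. Put $H=N^{-a}$ and $\rho=N^{-\alpha}$, and note that $H^p\le N\rho^p$. Define

$$
f_\theta=1+\sum_{i=1}^N\theta_i\varphi_i,\qquad \Theta=\Big\{\theta:\ \max|\theta_i|\le H,\ \ \sum|\theta_i|^p\le2N\rho^p\Big\}.
$$

For $\theta\in\Theta$, the derivatives of $f_\theta-1$ of any fixed order $l\ge0$ have $L^p$ norm at most $Cc_0N^{(l-s)/d}$. Consequently

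$$
\omega(f_\theta,t)_p\le Cc_0N^{-\alpha}\min\{1,(N^{1/d}t)^{\lfloor s\rfloor+1}\},
$$

and each seminorm of Definition 2 is at most $Cc_0$. We fix $c_0\le1/2$ so small that $f_\theta\in\mathcal F(s,p)$ for all $N$ and all $\theta\in\Theta$.

PROPOSITION 2. *If $N\le2^dn$ and $k\le N^{\alpha-a}$, then*

$$
R(n,k)\ge c\min\big\{(N/n)^{1/2},\ N^{-\beta}k^{-\gamma}\big\}.
$$

Let $\hat f$ have degree $k$ and finite maximal risk $R$. Put $\sigma=(N/n)^{1/2}$ and $w=H/k$. The hypothesis on $k$ says that $w\ge\rho$. Define

$$
T_i=\int\hat f\varphi_i\Big/\int\varphi_i^2,\qquad b_i(\theta)=E_\theta T_i-\theta_i .
$$

By (P), each $b_i$ is a polynomial of degree at most $k$. Hölder's inequality on each cube, followed by Jensen's inequality, gives

$$
\sum_i|b_i(\theta)|^r\le\sum_iE_\theta|T_i-\theta_i|^r\le CNR^r,\qquad\theta\in\Theta. \tag{13}
$$

The score for $\theta_i$ is $Z_i=\sum_j\varphi_i(X_j)/f_\theta(X_j)$. It has mean zero, and $1+\partial_ib_i(\theta)=E_\theta(T_i-\theta_i)Z_i$. Since $N\le2^dn$, Rosenthal's inequality gives $|Z_i|_{r/(r-1)}\le C/\sigma$. Hence, by Hölder's inequality and (13),

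$$
\sum_i|1+\partial_ib_i(\theta)|^r\le CN(R/\sigma)^r,\qquad\theta\in\Theta. \tag{14}
$$

This is a form of the information inequality. For its use in related problems see [10] and [7]. It says that if $R$ is much smaller than $\sigma$, then most of the slopes $\partial_ib_i$ are near $-1$. We shall show that such slopes force a large bias.

We first need a localized version of Bernstein's inequality. Let $V$ be a Schwartz function on $\mathbb R$ whose Fourier transform equals 1 on $[-1,1]$. If $g$ is a polynomial of degree at most $k$, then $G(x)=g(H\sin x)$ is a trigonometric polynomial of degree at most $k$. It is therefore reproduced by convolution with $kV(kx)$. Differentiation gives

$$
Hg'(0)=G'(0)=k\int G(-x/k)V'(x)\,dx .
$$

For $l=0,1,2,\dots$, let $\nu_l$ be the law of $H\sin(x/k)$ when $x$ is uniform on $[-2^l,2^l]$. It is supported in $|t|\le\min(H,2^lw)$. Since $|V'(x)|\le C(1+|x|)^{-4}$, we obtain

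$$
|g'(0)|\le\frac Cw\sum_{l\ge0}2^{-3l}\int|g|\,d\nu_l . \tag{15}
$$

To use (15) we must control the bias at all the scales $2^lw$, starting from one and the same point $\theta$. We must also stay inside $\Theta$, since nothing is known about the polynomials elsewhere. For this purpose we choose $\theta$ at random, with a fixed number of coordinates at each scale. Let

$$
m_l=\Big\lfloor\tfrac14N(\rho/w)^p\,2^{-l(p+1)}\Big\rfloor .
$$

Since $w\ge\rho$ and $p\ge1$,

$$
\sum_lm_l\le N/3,\qquad \sum_lm_l(2^lw)^p\le N\rho^p/2. \tag{16}
$$

Label the coordinates uniformly at random so that exactly $m_l$ of them carry the label $l$, for each $l$, and the rest are unlabelled. Give each coordinate with label $l$ an independent value from $\nu_l$, and give the others the value 0. Call the resulting vector $\theta$. Choose $I$ uniformly among the unlabelled coordinates, let $\mathbf e_I$ be the corresponding unit vector, and consider the random polynomial

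$$
g(t)=b_I(\theta+t\mathbf e_I).
$$

By (16) and $H^p\le N\rho^p$, we have $\theta+t\mathbf e_I\in\Theta$ whenever $|t|\le H$. In what follows, expectations refer to this random construction.

At least $2N/3$ coordinates are unlabelled. So (14) gives

$$
|1+g'(0)|_r\le CR/\sigma. \tag{17}
$$

Now fix $l$. Draw $t$ from $\nu_l$ independently, give $I$ the label $l$, and put $\theta'=\theta+t\mathbf e_I$. The new labelling is uniform among those with $m_l+1$ labels equal to $l$ and the other counts unchanged. The values at these $m_l+1$ coordinates are i.i.d. with law $\nu_l$. Hence, given $\theta'$ and the new labelling, $I$ is uniform among these $m_l+1$ coordinates. Applying (13) at $\theta'$, we find

$$
E\int|g|^r\,d\nu_l=E|b_I(\theta')|^r\le\frac{CNR^r}{m_l+1}\le CR^r(w/\rho)^p\,2^{l(p+1)} .
$$

We insert this in (15) and use the inequalities of Jensen and Minkowski. Since $(p+1)/r<2$, the series converges, and

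$$
|g'(0)|_r\le\frac{CR}{w}\Big(\frac w\rho\Big)^{p/r}=\frac{CR}{N^{-\beta}k^{-\gamma}}. \tag{18}
$$

But $1\le|1+g'(0)|_r+|g'(0)|_r$. Proposition 2 therefore follows from (17) and (18).

We can now finish the proof of Theorem 1. If $k\le N_2^{\alpha-a}$, take $N=\lceil N_1^{1/d}\rceil^d$. By (3) we have $N\ge N_2$, so Proposition 2 applies and gives $R(n,k)\ge c\Phi$. If $k>N_2^{\alpha-a}$, then (3) gives $\Phi\le\Psi$. It remains only to show that every estimator has maximal risk at least $c\Psi$. This is the classical bound, and we recall the argument.

Form $m$ disjoint groups of $\lfloor N/m\rfloor$ cubes. In each group choose one cube and give it the coefficient $t$ or $-t$, where $t\le H$ and $mt^p\le N\rho^p$. This leaves $Q=2\lfloor N/m\rfloor$ choices in each group. By the Gilbert–Varshamov bound there are at least $\max(2,Q^{cm})$ such vectors, any two of which differ in at least $m/8$ groups.

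The corresponding densities are at $L^r$ distance at least $ct(m/N)^{1/r}$ from one another and from $f_0=1$. The Kullback divergence of each sample law from that under $f_0$ is at most $nmt^2/N$. If $nt^2/N\le c\log Q$ with $c$ small, then Fano's method ([18], Theorem 2.5) shows that the maximal risk is at least $ct(m/N)^{1/r}$.

With a small constant $c_2$, we make the two choices

$$
N=\lceil N_2^{1/d}\rceil^d,\qquad m=N,\qquad t=c_2N^{-\alpha};
$$

$$
N=\lceil N_3^{1/d}\rceil^d,\qquad m=\lfloor N^{1-(\alpha-a)p}\rfloor,\qquad t=c_2N^{-a}.
$$

In the first, $nt^2/N\le c_2^2$. In the second, $nt^2/N\le c_2^2\log n$ and $\log Q\ge c\log n$. They give the bounds $cN_2^{-\alpha}$ and $cN_3^{-\beta}$ respectively. Theorem 1 is proved.

REMARK (iii). The degree entered the proof only through (P). The lower bound therefore holds for every estimator whose *mean* is a polynomial of degree $k$ in $f$, however the estimator itself is computed.

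REMARK (iv). The sequence $mV(m(x-t))$ has bounded $L^1$ norm and has the rate $m^{-s+1/2}$ of the Dirichlet sequence for every $s$. It thus has the two properties which [21] conjectured to be incompatible. Kernels of this kind are classical (see [9]), and we claim no novelty for this observation.

**5. An alternative for estimation at a point.** We return to the criterion of [21], the mean square error at a single point. For one class, degree one is then enough. For two classes we shall see that either the degree is a power of $n$, or near optimality on the rougher class rules out gaining a power of $n$ on the smoother one.

Let $\mathcal F=\mathcal F(s,p)$ and $\mathcal F'=\mathcal F(s',p')$, and suppose that

$$
0<a=\frac sd-\frac1p<a'=\frac{s'}d-\frac1{p'} .
$$

The densities in both classes have continuous versions, which we use. Fix an interior point $x_0$ of $J$, on which constants may now depend. For a real-valued estimator $T$ let

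$$
\Delta(T)=\sup_{f\in\mathcal F}\big\{E(T-f(x_0))^2\big\}^{1/2},
$$

and define $\Delta'(T)$ in the same way with $\mathcal F'$. For $\eta>0$ put

$$
\Omega=n^{-a'/(2a'+1)}+n^{-1/2}(k\eta)^{-1/(2a)} .
$$

THEOREM 2. *Let $0<a<a'$, $n\ge3$ and $1\le k\le n$.*

(i) *If $T$ has degree $k$ and $\Delta(T)\le\eta$, then $\Delta'(T)\ge c\,\Omega$.*

(ii) *If $\eta\ge(n^{-1}\log n)^{a/(2a+1)}$, there is a $T$ of degree $k$ with $\Delta(T)\le C\eta$ and $\Delta'(T)\le C\Omega$.*

*The constants do not depend on $\eta$.*

To prove (i), take a smooth function $\varphi$ with $\varphi(0)=1$, $\int\varphi=0$, and support in a ball about 0 whose translate by $x_0$ lies in $J$. For real $N\ge1$ let

$$
f_t(x)=1+tc_0\varphi\big(N^{1/d}(x-x_0)\big).
$$

As in Section 4, if $c_0$ is small then $f_t\in\mathcal F$ for $|t|\le N^{-a}$, and $f_t\in\mathcal F'$ for $|t|\le N^{-a'}$. Take $N=n^{1/(2a'+1)}$ and $t=N^{-a'}$. The sample laws under $f_0$ and $f_t$ then have bounded Kullback divergence, so the two point method gives $\Delta'(T)\ge cn^{-a'/(2a'+1)}$. If $k\eta>c_0/2$, the second term of $\Omega$ is at most $Cn^{-1/2}$, and (i) follows.

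If $k\eta\le c_0/2$, define $N\ge1$ by $N^{-a}=2k\eta/c_0$. By (P), $b(t)=E_tT-f_t(x_0)$ is a polynomial of degree at most $k$. It is bounded by $\eta$ for $|t|\le N^{-a}$, so Bernstein's inequality gives $|b'(0)|\le c_0/2$. The derivative of $E_tT$ at $t=0$ is therefore at least $c_0/2$. The Fisher information at $t=0$ is at most $Cn/N$, and the information inequality gives

$$
\operatorname{Var}_0T\ge cN/n\ge cn^{-1}(k\eta)^{-1/a}.
$$

Since $f_0\in\mathcal F'$, this proves (i).

For (ii), let $T=\hat f(x_0)$, where $\hat f$ is the estimator of Section 3. We take $v=2$, half-open cubes, piecewise polynomials of degree at least $\max(s,s')$, and constants in (10) large enough for both classes. We choose $j_0$ as large as possible subject to

$$
N_0\le\max\big\{(k\eta)^{-1/a},\ n^{1/(2a'+1)}\big\}.
$$

The hypothesis is that $\eta\ge N_3^{-a}$. It implies that $N_0\le n$ and $(N_0/n)^{1/2}\le\min(\eta,\Omega)$.

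Only a bounded number of the $\psi_i$ at each level are nonzero at $x_0$, and the expansion of $f$ converges uniformly by (10). Hence (11) gives

$$
|T-f(x_0)|_2\le C(N_0/n)^{1/2}+C\sum_{j>j_0}\max_{i\in I_j}\min(|\theta_i|,w_j).
$$

On $\mathcal F'$ we have $|\theta_i|\le CN^{-a'}$, so the sum is at most $CN_0^{-a'}\le C\Omega$. On $\mathcal F$ it is at most a constant times

$$
\sum_{j>j_0}\frac{D_jN^{-a}}{k}+\sum_{j>j_0}\min\Big\{\Big(\frac{ND_j}{n}\Big)^{1/2},N^{-a}\Big\}.
$$

The first sum is at most $CN_0^{-a}/k\le C\eta$. Splitting the second at $N_3$, as before, bounds it by $CN_3^{-a}\le C\eta$. This completes the proof.

REMARK (v). The logarithm in (ii) is the price of adaptation found by Lepski [13]; see also Brown and Low [3]. Theorem 2 shows that the rates $(n^{-1}\log n)^{a/(2a+1)}$ on $\mathcal F$ and $n^{-a'/(2a'+1)}$ on $\mathcal F'$ can be attained together in degree $k$ if and only if $k$ is at least of order

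$$
n^{a/(2a+1)-a/(2a'+1)}(\log n)^{-a/(2a+1)} .
$$

REMARK (vi). We have not found the exact power of the logarithm in Theorem 1 on the line $r=p(2s/d+1)$. Even there, (2) holds as stated whenever $\Phi(n,k)\ge\Psi(n)\log n$.
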